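# Binary Networks Under Zeroth-Order Optimization: Global Convergence and the Cost of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) optimization needs only loss values, so it can be run on networks that have no useful gradient. Its convergence theory, however, assumes smoothness or Lipschitz continuity. We study deep networks with sign activations and binarized weights, whose gradient vanishes almost everywhere. Their Neural Zeroth-order Kernel (NZK) has an explicit limit, which is well conditioned at small perturbation radius. Using this, we prove that a comparison-based ZO method fits $N$ arbitrary labels with $L$ hidden layers to loss $\delta$ in $O(N\min\{2^L,N\}\log(1/\delta))$ loss evaluations, after an explicit burn-in. This count depends neither on the width nor on the conditioning of the data, and polynomial width suffices at fixed depth. We also prove a lower bound for all methods that adaptively combine isotropic random directions. At constant accuracy and inverse-polynomial readout noise, the two bounds match up to one factor of $\log N$. Up to that factor, each binary layer doubles the cost of training until the cost saturates at $N^2$.

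## 1 Introduction and Related Work

ZO methods replace backpropagation with loss differences along random directions (Nesterov & Spokoiny, 2017; Malladi et al., 2023). A main reason to use them is that they can be run on non-differentiable models. Binary networks (Hubara et al., 2016) are the extreme case, since their loss is piecewise constant. Such models have been trained from loss values in experiments (Le, 2026; Zhao, 2026). But nonconvex ZO guarantees require a Lipschitz objective, reach only approximately stationary points, and grow with the number of parameters (Lin et al., 2022).

For differentiable networks, Neural Tangent Kernel (NTK) theory gives global convergence of gradient descent (Jacot et al., 2018; Allen-Zhu et al., 2019; Du et al., 2019). Zhang et al. (2026) introduced the NZK as its finite-difference counterpart and solved the expected dynamics of linear and linearized models. Later analyses also rest on a Jacobian or a Hessian (Li et al., 2026; Song et al., 2026). For threshold activations, training theory has mainly concerned surrogate gradients (Yin et al., 2019; Eilers et al., 2024). The latter work also shows that the NTK becomes singular as the activation approaches the sign function.

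The definition of the NZK involves no derivative, so it can describe networks that have no usable tangent kernel. We develop this case. Our contributions are: **(1)** the NZK of deep binary networks and a closed form for their evolution; **(2)** to our knowledge, the first global convergence theorem for a ZO method on a deep discontinuous network; **(3)** a nearly matching query lower bound, which determines the cost of depth.

Several ingredients have precedents. Gaussian limits of wide networks are classical (Lee et al., 2018). The growing roughness of random threshold networks with depth was studied by Li & Saad (2018) and Di Lillo et al. (2025). Moving through the interior of a ball by orthogonal increments is an idea of Subag (2021), and Benning & Döring (2024) study gradient span algorithms on smooth Gaussian fields. Comparison steps are standard in direct search (Bergou et al., 2020). Our lower bound resembles those for searching random trees (Addario-Berry & Maillard, 2020), and uses a likelihood-ratio argument akin to that of Abbasi-Yadkori et al. (2011).

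## 2 Preliminary

A binary network of width $n$ with $L\ge2$ hidden layers computes
$$
\phi^1=\operatorname{sgn}(W^1x),\qquad \phi^\ell=\operatorname{sgn}\big(\operatorname{sgn}(W^\ell)\phi^{\ell-1}\big),\qquad f(x;\theta)=n^{-1/2}\operatorname{sgn}(W^{L+1})\phi^L .
$$
Signs act entrywise, $\operatorname{sgn}0=1$, and $\theta\in\mathbb R^d$ collects all entries of $W^1,\dots,W^{L+1}$. The gradient in every parameter is zero almost everywhere.

The inputs $X=(x_1,\dots,x_N)$ are unit vectors with $\Delta=1-\max_{i\ne j}|\langle x_i,x_j\rangle|>0$, and the labels satisfy $|y_i|\le1$. The loss is $\mathcal L(\theta)=\|f(X;\theta)-y\|^2/N$.

An *evaluation* at $\theta$ produces $f(X;\theta)+\tau\xi$, where $\xi$ is a fresh standard Gaussian vector and $\tau>0$ is a small readout noise. Our algorithm sees only the loss computed from these outputs. On an exact device, the noise can be supplied by jittering the labels.

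A *span method* draws independent directions $z_0,z_1,\ldots\sim\mathcal N(0,I_d)$. Each evaluation point, and the output, has the form $\theta(a)=\sum_ka_kz_k$ with $a\neq0$ finitely supported. The coefficients may be any measurable function of earlier evaluations and private randomness. This covers two-point ZO descent with adaptive radii and steps, batching, momentum, reuse of directions, line search and isotropic evolution strategies. Since $f$ is scale invariant, we take $\|a\|=1$.

The NZK of Zhang et al. (2026) is
$$
K_{\zeta,z}(x,x')=\Big\langle \frac{f(x;\theta+\epsilon\zeta)-f(x;\theta-\epsilon\zeta)}{2\epsilon}\zeta,\ \frac{f(x';\theta+\epsilon z)-f(x';\theta-\epsilon z)}{2\epsilon}z\Big\rangle .
$$

Throughout, $h=2^{-L}$. The letters $c,C$ denote positive absolute constants, in particular independent of $L$. We write $A\asymp B$ for $cB\preceq A\preceq CB$.

## 3 Neural Zeroth-Order Kernel of Binary Networks

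### 3.1 The kernel

Let $\kappa(t)=\frac2\pi\arcsin t$. For $\rho\in[-1,1]$ define
$$
S^1=\kappa(\rho\langle x,x'\rangle),\qquad S^\ell=\kappa\big(\kappa(\rho)S^{\ell-1}\big),\qquad \Sigma_\rho(x,x')=\kappa(\rho)S^L,
$$
and put $\mathcal K_s=\partial_\rho\Sigma_\rho|_{\rho=1-s}$. Without arguments, $\Sigma_\rho$ and $\mathcal K_s$ denote matrices on the training set. For a small absolute constant $c_*$, set
$$
s_*=c_*e^{-2^L}\Delta^{2L}N^{-4},\qquad \Lambda=s_*^{-h}\le C\,(N^4/\Delta^{2L})^{2^{-L}} .
$$
For orthonormal inputs we take instead $s_*=e^{-2^L}$, so that $\Lambda=e$.

**Theorem 1.**

1. *Let $0<s<1$ and $\epsilon=\sqrt s$. Let $\theta\sim\mathcal N(0,(1-s)I_d)$ and $\zeta,z\sim\mathcal N(0,I_d)$ be independent. Then $\mathbb EK_{\zeta,z}(x,x')\to\mathcal K_s(x,x')$ as $n\to\infty$.*
2. *For $0<s\le s_*$, we have $\mathcal K_s\asymp h\,s^{h-1}I_N$.*

Informally, a small perturbation flips a few neurons, and each later layer takes the square root of the flipped fraction. Different inputs trigger different cascades, so the diagonal of the kernel dominates.

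### 3.2 Evolution under ZO optimization

The algorithm keeps a pair $(\theta,s)$, where $s$ is the squared perturbation radius, and starts from $\theta=\sqrt{1-s}\,z_0$. A step with parameter $M\ge2$ draws a fresh direction $z$ and sets
$$
\theta\gets\theta+\sigma\eta z,\qquad s\gets s',\qquad\text{where }\eta=\sqrt{s-s'} .
$$
The value $s'$ and the sign $\sigma\in\{\pm1\}$ come from one of two rules.

- **Rule A.** Take $s'=(1-M^{-2})s$. Choose the $\sigma$ with the smaller measured loss at $\theta+\sigma\sqrt s\,z$.
- **Rule B.** Take $s'=e^{-2^L/M^2}s$. Choose the $\sigma$ with the smaller average measured loss at $\theta+\sigma\eta z+\sqrt{s'}\zeta_j$, over $\lceil C_1M^2\rceil$ fresh directions $\zeta_j$.

The output is $\hat\theta=\theta+\sqrt s\,z$ for one last fresh $z$. It is a single binary network.

Rule A is the usual two-point update with a normalized step. Under both rules the squared radius shrinks by exactly $\eta^2$, so every evaluation point has a unit coefficient vector.

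At small output scale, the binary network obeys the continuous-time version of the closed form that Zhang et al. (2026) found for linear models. This holds on test inputs as well.

**Proposition 2.** *Fix an initial $s\in(0,\frac12]$, $\tau\in(0,1]$, $t>0$, $y\ne0$ and a unit vector $x$. Multiply all measured outputs by $\alpha$ and use Rule A with $M=\alpha^{-2}$. There is a number $T_t$, independent of $n$ and $\alpha$, such that after $\lfloor T_t\alpha^{-3}\rfloor$ steps*
$$
\alpha f(x;\hat\theta)\longrightarrow\mathcal K_s(x,X)\,\mathcal K_s^{-1}\big(I_N-e^{-t\mathcal K_s}\big)y
$$
*in probability, as $n\to\infty$ and then $\alpha\to0$.*

### 3.3 Global convergence

We now return to the unscaled network. A *phase* $(M,k)$ uses Rule A if $2^L\le M^2$ and Rule B otherwise, and runs until $s^h$ has fallen by a factor $e^k$. Write
$$
\mathcal Q_L(t)=t\min\{2^L,t\}.
$$

**Theorem 3.** *There are absolute constants $C_1,C_2,k_0,c,C$ with the following property. Suppose*
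$$
\exp(-e^N)\le\delta\le\tfrac12,\qquad 0<\tau^2\le c\,\delta/\Lambda,\qquad n\ge(N/\tau)^{C2^L}.
$$
*Start at $s=s_*/2$. Run the phase $(C_2\sqrt{\Lambda N},\,k_0)$ and then the phase $(C_2\sqrt N,\,k_0+\log\frac1\delta)$. With probability at least $0.99$, the output satisfies $\mathcal L(\hat\theta)\le\delta$. The number of loss evaluations is at most*
$$
C\,\mathcal Q_L(\Lambda N)+C\,\mathcal Q_L(N)\log(1/\delta).
$$

The geometry of the data enters only the first term, which is a burn-in. In particular, the linear rate involves no kernel condition number, unlike the rates for linearized models. For labels $\pm1$, any $\delta<1/N$ gives zero classification error on the training set.

### 3.4 The cost of depth

No span method substantially improves on $\mathcal Q_L(N)$, even on perfectly conditioned data.

**Theorem 4.** *Let the inputs be orthonormal and $y\in\{\pm1\}^N$. Suppose $N\ge C$, $0<\tau\le1/N$ and $n\ge(N/\tau)^{C2^L}$. Any span method that makes at most*
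$$
\frac{c\,N\min\{2^L,N\}}{\log(N/\tau)}
$$
*evaluations reaches $\mathcal L(\hat\theta)\le\frac14$ with probability at most $0.01$. This holds even if the method sees all $N$ outputs of every evaluation.*

For inverse-polynomial $\tau$, Theorems 3 and 4 determine the query complexity on these data within a factor $O(\log N)$. Up to depth about $\log_2N$, the two-point rule is nearly optimal. Beyond that depth Rule B is nearly optimal, and the cost stays at about $N^2$.

## 4 Conclusion

The NZK describes deep binary networks, on which gradient descent makes no progress. Its isotropy at small radius gives global convergence at a rate independent of the width and of the data. The resulting query count is nearly optimal among span methods.

The results have limits. The width we require is doubly exponential in the depth. Theorem 3 concerns training error, and test predictions are described only in the regime of Proposition 2. Theorem 4 leaves a logarithmic gap and does not cover methods that perturb different layers differently. We report no experiments.

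## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. Preprint, 2024.
- E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.
- S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Fractal and regular geometry of deep neural networks. Preprint, 2025.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
- L. Eilers, R.-M. Memmesheimer, S. Goedeke. A generalized neural tangent kernel for surrogate gradient learning. *NeurIPS*, 2024.
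- I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, Y. Bengio. Binarized neural networks. *NeurIPS*, 2016.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. T. Le. Training non-differentiable networks via optimal transport. arXiv:2605.01928, 2026.
- J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- B. Li, D. Saad. Exploring the function space of deep-learning machines. *Phys. Rev. Lett.*, 2018.
- Z. Li, B. Ying, Z. Liu, H. Yang. Learning dynamics of zeroth-order optimization: A kernel perspective. arXiv:2605.03373, 2026.
- T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
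- M. Song et al. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- P. Yin et al. Understanding straight-through estimator in training activation quantized neural nets. *ICLR*, 2019.
- C. Zhang, Y. Cheng, C. Ding, S. Wang, J. Lei, R. Yu, Y.-C. Wu, N. Wong. Model evolution under zeroth-order optimization: A neural tangent kernel perspective. arXiv:2603.21169, 2026.
- H. Zhao. Beyond backpropagation: Monte Carlo method can train deep neural networks. arXiv:2607.08406, 2026.

# Appendix

## A Additional Discussions

### A.1 The Gaussian model

The Taylor coefficients of $\kappa$ are nonnegative and sum to one. By the Schur product theorem, on any finite input set $\Sigma_\rho=\sum_{k\ge1}\mathbf C_k\rho^k$ with $\mathbf C_k\succeq0$. Hence there is a centered vector-valued Gaussian field $F$ on the closed unit ball of $\ell^2$ with
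$$
\operatorname{Cov}(F(a),F(a'))=\Sigma_{\langle a,a'\rangle}.
$$
In the *Gaussian model*, an evaluation at $\theta(a)$ returns $F(a)+\tau\xi$.

Let $Y$ be the transcript of all evaluations, and let $\varphi_K$ be the density of $\mathcal N(0,K)$. Call a matrix $K(Y)$ *predictable* if its block for the first $q$ evaluations depends only on the results of the first $q-1$. Factoring into successive Gaussian conditionals gives the following fact.

**(P)** If $K$ is predictable and positive definite, then $\varphi_{K(Y)}(Y)$ is a probability density. Under it, $Y^\top K^{-1}Y$ has the $\chi^2$ law with $\dim Y$ degrees of freedom.

For a deterministic method, the transcript in the Gaussian model has this density with $K=\boldsymbol\Sigma+\tau^2I$. Here $\boldsymbol\Sigma$ is the covariance of $F$ at the points selected by $Y$.

**Lemma 5.** *Suppose a span method has a transcript of $k$ scalars. Let $\tau\le1$, $p\le\frac14$ and $B=2k/(\tau p)$. If $n\ge B^{C2^L}$, its transcripts on the network and in the Gaussian model are within total variation distance $p$.*

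*Proof.* Fix the private randomness and a value of $Y$. This fixes the coefficient vectors. The network's transcript density at $Y$ is $\mathbb E\varphi_{\tau^2I}(Y-\mathbf f)$, where $\mathbf f\in\mathbb R^k$ lists the outputs at those points. By (P) and Markov's inequality, it suffices to show that this is at least $(1-p/2)\varphi_K(Y)$ whenever $Y^\top K^{-1}Y\le2k/p$.

*Hidden layers.* Let $\mathrm{err}_\ell$ be the largest deviation of an overlap $n^{-1}\langle\phi^\ell(x,a),\phi^\ell(x',a')\rangle$ from $S^\ell$, taken at $\rho=\langle a,a'\rangle$. Standard Gaussians with correlation $t$ have sign correlation $\kappa(t)$, so first-layer overlaps have mean $S^1$.

Given layer $\ell-1$, the neurons of layer $\ell$ are independent. A neuron's two preactivations, divided by $\sqrt n$, form a normalized sum of independent centered vectors in $\{\pm1\}^2$. Their correlation $t$ is $\kappa(\rho)$ times the previous overlap. Smooth the sign function at scale $b$ and apply Lindeberg replacement. The sign correlation is then within $C(b+b^{-3}n^{-1/2})$ of $\kappa(t)$, and we take $b=n^{-1/8}$.

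Since $\kappa$ is $\frac12$-Hölder, Hoeffding's inequality gives, with probability at least $1-p/4$,
$$
\mathrm{err}_1\le n^{-1/8},\qquad \mathrm{err}_\ell\le C\big(\mathrm{err}_{\ell-1}^{1/2}+n^{-1/8}\big).
$$
Thus $\mathrm{err}_L\le Cn^{-h/4}$. Condition on hidden layers for which this holds.

*Readout.* Now $\mathbf f$ is $n^{-1/2}$ times a sum of $n$ independent centered vectors in $\{\pm1\}^k$. Put $\lambda=K^{-1}Y$, so that $\|\lambda\|\le B$, and let $\zeta=\lambda+i\omega$. By Fourier inversion, the conditional density equals
$$
(2\pi)^{-k}\int e^{\tau^2\zeta^\top\zeta/2-\zeta^\top Y}\,\mathbb Ee^{\zeta^\top\mathbf f}\,d\omega .
$$
If $\mathbb Ee^{\zeta^\top\mathbf f}$ is replaced by $e^{\zeta^\top\boldsymbol\Sigma\zeta/2}$, this expression equals $\varphi_K(Y)$. Its integrand is then the positive function $e^{-Y^\top K^{-1}Y/2-\omega^\top K\omega/2}$.

For $\|\omega\|\le B^3$, expanding each of the $n$ factors gives
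$$
\mathbb Ee^{\zeta^\top\mathbf f}=\exp\big(\tfrac12\zeta^\top\boldsymbol\Sigma\zeta+O(B^7\mathrm{err}_L+B^{11}n^{-1/2})\big),
$$
which is a relative error of at most $p/8$.

For $\|\omega\|>B^3$, use $|\mathbb Ee^{\zeta^\top\mathbf f}|\le\mathbb Ee^{\lambda^\top\mathbf f}$. Both integrands then have modulus at most $2e^{-Y^\top K^{-1}Y/2-\tau^2\|\omega\|^2/2}$. Since $\det K\le2^k$, this region contributes a relative error of at most $4e^{-B^4/4}(2/\tau)^k\le p/8$. ∎

### A.2 One step in the Gaussian model

Write the iterate as $\theta(b)$, so that $\|b\|^2=1-s$. Let $\mathcal H$ be the span of the coordinates used so far. For $v\perp\mathcal H$ with $\|v\|^2\le s$, put $Z(v)=F(b+v)-F(b)$. Computing covariances shows that $Z$ is independent of $F|_{\mathcal H}$, and that
$$
\operatorname{Cov}(Z(v),Z(v'))=\Sigma_{1-s+\langle v,v'\rangle}-\Sigma_{1-s}. \tag{1}
$$
At each step $b$ has finitely many possible values and is determined by $F|_{\mathcal H}$ and the earlier noise. So (1) also holds conditionally on these. We call them the past.

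Let $u=F(b)-y$, and let $v$ be the new unit coordinate vector. Split $Z(\pm\eta v)=E'\pm O'$ into even and odd parts. The next value of $u$ is
$$
u_\sigma=u+E'+\sigma O'.
$$

Under Rule A, write the two measured residuals, including noise, as $u+E\pm O$. By (1), the pair $(E,E')$ is independent of $(O,O')$, and
$$
A:=\operatorname{Cov}O=\tfrac12(\Sigma_1-\Sigma_{1-2s}+\tau^2I),\qquad \Gamma:=\operatorname{Cov}(O',O)=\tfrac12(\Sigma_{1-s+s/M}-\Sigma_{1-s-s/M}).
$$
The rule chooses $\sigma=-\operatorname{sgn}\langle w,O\rangle$ with $w=u+E$. Gaussian regression therefore gives
$$
\mathbb E[\sigma O'\mid E,E']=-\sqrt{2/\pi}\;\frac{\Gamma w}{\sqrt{w^\top Aw}}. \tag{2}
$$

### A.3 Impact of depth

Let $\psi(s)=1-\Sigma_{1-s}(x,x)$ and $\chi=h\log(1/s)$.

**Lemma 6.** *For $0<s<1$:*

- *(a) $0.81\,s^h\le\psi(s)\le4s^h$.*
- *(b) $s\psi'(s)/\psi(s)\le C(h+h\chi^{-0.35}+s^{1/4})$.*
- *(c) If $s\le e^{-2^L}$, then $\psi'(s)\asymp hs^{h-1}$.*
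- *(d) If $s\le1/e$, then $1-\psi(s)\le\sqrt{2\chi}$.*

*Proof.* Put $g(t)=1-\kappa(1-t)=4\vartheta/\pi$, where $\vartheta=\arcsin\sqrt{t/2}$. On $(0,1]$ we have $\max\{t,0.9\sqrt t\}\le g(t)\le\sqrt t$, and
$$
\tfrac12\le\gamma(t):=\frac{tg'(t)}{g(t)}=\frac{\tan\vartheta}{2\vartheta}\le\tfrac12\min\{4/\pi,\,1+t\}.
$$
With $\omega=g(s)$, the definition of $\Sigma$ reads
$$
\psi_0=s,\qquad \psi_\ell=\omega+(1-\omega)g(\psi_{\ell-1}),\qquad \psi=\psi_L .
$$
This sequence is nondecreasing, so $0.9\sqrt{\psi_{\ell-1}}\le\psi_\ell\le2\sqrt{\psi_{\ell-1}}$. By induction $0.81s^{2^{-\ell}}\le\psi_\ell\le4s^{2^{-\ell}}$, which proves (a).

Let $\lambda_\ell=s\psi_\ell'/\psi_\ell$. Since $\psi_1=\omega(2-\omega)$, we have $(1-\omega)/2\le\lambda_1\le1$. For $\ell\ge2$, differentiation gives
$$
0\le\lambda_\ell-(1-\omega/\psi_\ell)\,\gamma(\psi_{\ell-1})\,\lambda_{\ell-1}\le\omega/\psi_\ell\le1.25\,s^{1/4}. \tag{3}
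$$
As $\gamma\le2/\pi<1$, it follows that $\lambda_L\le\prod_{\ell=1}^{L-1}\gamma(\psi_\ell)+Cs^{1/4}$. The values $\psi_\ell$ with $2^\ell\le\log(1/s)$ have bounded sum. There are at most $\max\{0,\log_2(1/\chi)\}$ other indices, and $\log_2(4/\pi)<0.35$. This proves (b).

If $s\le e^{-2^L}$, then $\chi\ge1$ and $s^{1/4}\le4h$, so $\lambda_L\le Ch$. Also (3) gives
$$
\lambda_L\ge h(1-\omega)(1-1.25e^{-2^L/4})^{L-1}\ge ch .
$$
Together with (a), this proves (c).

For (d), let $\ell_0=\lceil\log_2\log(1/s)\rceil$. The claim is trivial if $\ell_0\ge L$. Otherwise $1-\psi_{\ell_0}\le1-0.81/e<1/\sqrt2$. We have $1-\psi_\ell\le\kappa(1-\psi_{\ell-1})$, and $\kappa(t)\le t/\sqrt2$ on $[0,1/\sqrt2]$ by convexity. Hence $1-\psi\le2^{-(L-\ell_0)/2}\le\sqrt{2\chi}$. ∎

## B Detailed Proofs

### B.1 Proof of Theorem 1

*Part 1.* Let $f_\epsilon(x;\theta)=\mathbb E_zf(x;\theta+\epsilon z)$. Differentiating the Gaussian density gives
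$$
\mathbb E_{\zeta,z}K_{\zeta,z}(x,x')=\langle\nabla f_\epsilon(x;\theta),\nabla f_\epsilon(x';\theta)\rangle .
$$
Let $b_k$ be the inner product of the degree-$k$ Hermite components of $f(x;\cdot)$ and $f(x';\cdot)$. Then $\sum|b_k|\le1$, because $\mathbb Ef^2=1$. The average of the display over $\theta$ is $\sum kb_k\rho^{k-1}$ at $\rho=1-s$.

The series $\sum b_k\rho^k$ is the output covariance at two $\rho$-correlated Gaussian parameters. It equals $\kappa(\rho)$ times the expected last-layer overlap, so it tends to $\Sigma_\rho(x,x')$ by the proof of Lemma 5. These power series are uniformly bounded on the unit disc. By Vitali's theorem their derivatives converge as well.

*Part 2.* For distinct training inputs, $|S^\ell|\le1-\Delta$. Since $\kappa'(t)\le(1-|t|)^{-1/2}$, induction gives $|\partial_\rho S^\ell|\le\ell\Delta^{-\ell/2}s^{-1/2}$. The off-diagonal part of $\mathcal K_s$ therefore has norm at most $N(L+1)\Delta^{-L/2}s^{-1/2}$.

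By Lemma 6(c), the diagonal entries are $\psi'(s)\asymp hs^{h-1}$. Since $h\le\frac14$, the ratio of the off-diagonal norm to the diagonal is at most
$$
CN(L+1)2^L\Delta^{-L/2}s^{1/4},
$$
which is at most $\frac12$ for $s\le s_*$. For orthonormal inputs the off-diagonal part is zero. ∎

### B.2 Proof of Proposition 2

The matrix $\mathcal K_s$ is invertible. Indeed, a null vector would be null for every $\mathbf C_k$, contradicting Theorem 1(2).

By Lemma 5, applied with $x$ added to the input set, we may work in the Gaussian model. Put $m=\alpha F(b)$ and $r=m(X)-y$. As $\alpha\to0$, the initial value of $m$ tends to zero. During $O(\alpha^{-3})$ steps the squared radius changes by $O(\alpha)$, so $\Gamma=\alpha^2(s\mathcal K_s+o(1))$. By (2), the conditional mean increment of $m$ is
$$
-\alpha^3\Big(\frac{\sqrt{2/\pi}\,s}{\sqrt{r^\top Ar}}\,\mathcal K_s(\cdot,X)\,r+o(1)\Big),
$$
uniformly for $r$ bounded away from zero. Each increment has second moment $O(\alpha^6)$, so the martingale part tends to zero uniformly by Doob's inequality.

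By Grönwall's inequality, $m$ converges to the solution of the corresponding differential equation as long as that solution has $r\ne0$. The equation is a time change of $\dot m=-\mathcal K_s(\cdot,X)r$. Its solution from zero is the stated formula, with $r(t)=-e^{-t\mathcal K_s}y\ne0$. So we take
$$
T_t=\sqrt{\pi/2}\,s^{-1}\int_0^t\sqrt{r(t')^\top Ar(t')}\,dt'.
$$
The final perturbation and the readout noise contribute $O(\alpha)$ in probability. ∎

### B.3 Proof of Theorem 3

We first work in the Gaussian model. Throughout the run $s\le s_*/2$ and $s^h\ge\tau^2$. Integrating Theorem 1(2) gives
$$
\Sigma_{1-s_1}-\Sigma_{1-s_2}\asymp(s_2^h-s_1^h)I\qquad(0\le s_1\le s_2\le s_*). \tag{4}
$$
Let $\beta=h\log(s/s')$, so each step multiplies $s^h$ by $e^{-\beta}$. Under Rule A, $\beta\asymp hM^{-2}$. Under Rule B, $\beta=M^{-2}$. In both cases $q:=\beta M^2\le1$, and $E'\pm O'$ has covariance $\asymp\beta s^hI$.

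**Step 1: drift.** Put $U=\|u\|/s^{h/2}$ and assume $M\ge\sqrt N$. We claim that, conditionally on the past,
$$
\mathbb E\|u_\sigma\|^2\le\|u\|^2+\beta Ms^h\,(C\sqrt N-cU). \tag{5}
$$
For any choice of $\sigma$,
$$
\mathbb E\|u_\sigma\|^2\le\|u\|^2+C\beta Ns^h+2\,\mathbb E\,\sigma\langle u+E',O'\rangle .
$$

Under Rule A, (4) gives $A\asymp s^hI$ and $\Gamma\asymp\beta Ms^hI$. Write $u+E'=w+(E'-E)$ and apply (2). The last term above is then at most
$$
\beta Ms^{h/2}\big(C\,\mathbb E\|E'-E\|-c\,\mathbb E\|w\|\big).
$$
Here $\mathbb E\|w\|\ge\|u\|$ and $\mathbb E\|E'-E\|\le C\sqrt{Ns^h}$, which proves (5).

Under Rule B,
$$
\operatorname{Cov}O'=\tfrac12(\Sigma_{1-s'}-\Sigma_{1-2s+s'})\succeq c\beta s^hI .
$$
The best sign would therefore make the last term equal to $-2\,\mathbb E|\langle u+E',O'\rangle|\le-c\sqrt\beta\,s^hU$, and $\sqrt\beta=\beta M$.

It remains to bound the cost of estimating that sign. Apply (1) at the two candidates. Each measured residual is $u_\pm$ plus a centered Gaussian vector. These vectors are independent over $j$, and have the same covariance, at most $Cs^hI$, for both signs. So the average squared residual estimates $\|u_\pm\|^2$ plus a common constant, with expected error at most $Cs^h(U+\sqrt N)/(\sqrt{C_1}M)$. The chosen sign loses at most the sum of the two errors. For $C_1$ large, (5) follows.

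**Step 2: exponential moments.** Let $V=\sqrt{U^2+N}$, and let $V'$ be its next value. By (5),
$$
\mathbb EV'^2\le e^\beta\big(V^2+\beta M(C\sqrt N-cV)\big).
$$
Since $V'-V\le(V'^2-V^2)/(2V)$, we obtain
$$
\mathbb EV'-V\le\beta V+C\beta M\sqrt N/V-c\beta M .
$$
Hence there are constants $c_0,C_0$ with the following property. If $V\le c_0M$, the drift is at most $C\beta M$. If also $V\ge C_0\sqrt N$, it is at most $-c_0\beta M$.

The two candidate values of $V'$ have the same law. Each is a $C\sqrt\beta$-Lipschitz function of a standard Gaussian vector. Since $V'$ equals one of them, Gaussian concentration shows that $V'-\mathbb EV'$ is sub-Gaussian with variance proxy $C\beta$. Take $\lambda=c_1M$ with $c_1$ small. Then, whenever $V\le c_0M$,
$$
\mathbb Ee^{\lambda V'}\le e^{-c_2q}e^{\lambda V}+Cq\,e^{\lambda C_0\sqrt N}. \tag{6}
$$

**Step 3: one phase.** Suppose that a phase $(M,k)$ starts with $V\le c_0M/2$, and that $C_0\sqrt N\le c_0M/2$. It has $T=\lceil k/\beta\rceil$ steps, so $kM^2\le qT\le(k+1)M^2$. Let $\vartheta$ be the first time that $V>c_0M$. Summing (6) up to $T\wedge\vartheta$ gives
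$$
\mathbb P(\vartheta\le T)\le(1+CqT)e^{-c_0c_1M^2/2}\le Ck\,e^{-cM^2}.
$$
If $k\ge k_0$ for a large constant $k_0$, iterating (6) also gives
$$
\mathbb E[e^{\lambda V_T};\vartheta>T]\le e^{(c_0c_1/2-c_2k)M^2}+Ce^{\lambda C_0\sqrt N}\le Ce^{\lambda C_0\sqrt N}.
$$
So the phase ends with $V\le(C_0+1)\sqrt N$, except with probability $Cke^{-cM^2}+Ce^{-c_1M\sqrt N}$. If $M\ge C_2\sqrt N$ with $C_2$ large, and $k\le k_0+e^N$, this probability is below $10^{-3}$.

The phase uses at most $Ck2^LM^2$ evaluations under Rule A and $CkM^4$ under Rule B. In either case this is at most $Ck\,\mathcal Q_L(M^2)$.

**Step 4: conclusion.** Initially $\mathbb E\|u\|^2\le2N$, so $V\le C\sqrt{\Lambda N}$ with probability $0.999$. For $C_2$ large, Step 3 applies to both phases in turn. This gives the stated evaluation count. At the end, $\|u\|^2\le CNs^h$ and $s^h\le e^{-k_0}\delta$.

Append one evaluation at $\hat\theta$. By (1), (4) and Markov's inequality, its measured loss is at most $Cs^h\le\delta/4$, outside a further event of probability $10^{-3}$.

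The transcript length is at most $(N/\tau)^C$, so Lemma 5 with $p=10^{-3}$ transfers this statement to the network. Finally, the last noise vector has norm at most $\sqrt{N\delta}/2$ with probability $0.999$. The triangle inequality gives $\mathcal L(\hat\theta)\le\delta$. ∎

### B.4 Proof of Theorem 4

We split the field into bands of scales. A method can bias one band at its output only through evaluations at about the matching distance, and those evaluations are masked by all the finer bands.

**Step 0: reduction.** Put
$$
\nu=\frac{C_3\log(N/\tau)}{\min\{2^L,N\}},
$$
where $C_3\ge100$ is a large constant. The constants $C$ below do not depend on $C_3$. Append an evaluation at the output, and let $Q$ be the total number of evaluations. By taking $c$ small in the theorem, we have $Q\le N^2$ and $Q\le c'N/\nu+1$, with $c'$ as small as we wish.

If $\mathcal L(\hat\theta)\le\frac14$, then $\langle y,f(X;\hat\theta)\rangle/\sqrt N\ge\sqrt N/2$. Let $Y_k$ now denote the component of the $k$-th reading along $y/\sqrt N$. By Lemma 5, it suffices to show that $\mathbb P(Y_Q\ge\sqrt N/4)\le0.005$ in the Gaussian model.

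For orthonormal inputs, $\Sigma_\rho=(\sum_kc_k\rho^k)I$ with $c_k\ge0$ and $\sum c_k=1$. All degrees that occur have the same parity. The output components orthogonal to $y$ come from independent fields, which the method could simulate with private randomness. Fix all such randomness.

We are left with a deterministic method that queries unit vectors $a_1,\dots,a_Q$ and sees $Y\in\mathbb R^Q$ with density $\varphi_{K(Y)}(Y)$. Put $\alpha=K^{-1}Y$. By (P), with probability $0.999$,
$$
\alpha^\top K\alpha\le10^3Q. \tag{7}
$$
This gives $|Y_Q|\le C\sqrt Q$, which settles the case $\nu>1$. Assume from now on that $\nu\le1$.

**Step 1: bands.** Let $R=e^{\nu/h}$. Then $R\ge(N/\tau)^{100}$. Also $R\ge h^{-4}$, because $t/\log t$ increases for $t\ge3$.

Band $j\ge0$ consists of the degrees in $[R^j,R^{j+1})$. Let $v_j$ be the sum of its coefficients and $K_j$ its covariance matrix on the queries. Thus $K=\tau^2I+\sum_jK_j$. Put $P_j=\sum_{i\ge j+3}v_i$. We claim that
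$$
v_0\le w_0:=C\sqrt\nu,\qquad v_j\le w_j:=C\nu\big(1+(\nu j)^{-0.35}\big)e^{-\nu j}\ \ (j\ge1),\qquad P_j\ge c\,e^{-3\nu j/2}. \tag{8}
$$
All three bounds follow from $\psi(s)=\sum c_k(1-(1-s)^k)$.

- We have $v_0\le2\big(1-\psi(1/(2R))\big)$. Apply Lemma 6(d).
- For $j\ge1$ we have $v_j\le8\big(\psi(R^{-j})-\psi(R^{-j-2})\big)$. Integrate Lemma 6(a,b), using $s^{1/4}\le h$ on this range.
- With $D=R^{j+3}$ we have $\psi(s)\le P_j+Ds$. Take $s=D^{-3/2}$, and use Lemma 6(a) and $h\le\frac14$.

We choose the constants in (8) so that $w_j$ is nonincreasing.

Let $\operatorname{dist}(a,a')=\min\|a\pm a'\|$, $r_j=R^{-j/2}$ and $\varrho=R^{-1/2}$. Note that $2Q\varrho\le\tau^2$. Since $|\langle a,a'\rangle|=1-\operatorname{dist}^2/2$, the entries of $K_j$ obey two estimates.

- **Far.** At distance at least $r_{j-1}/(Q+1)$, the entry has modulus at most $\varrho v_j$.
- **Near.** At distance at most $Qr_{j+2}$, it has modulus between $(1-\varrho)v_j$ and $v_j$.

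**Step 2: localization.** Fix $j$ and write $r=r_{j-1}$. For $1\le t\le Q$ and $0\le i\le Q$, define
$$
\pi_t(a)=\min\Big\{3r-\operatorname{dist}(a,a_t),\ \min_{k<t}\operatorname{dist}(a,a_k)\Big\},\qquad I_{t,i}=\Big\{k\ge t:\ \pi_t(a_k)>\frac{ir}{Q+1}\Big\}.
$$
Let $H_{j,t,i}$ be $K_j$ with all rows and columns outside $I_{t,i}$ set to zero. This matrix is predictable and positive semidefinite. By (P), the ratio $\varphi_{K+H_{j,t,i}}(Y)/\varphi_K(Y)$ has mean one. So with probability $0.999$, simultaneously for all $j,t,i$, this ratio is at most $10^4Q(Q+1)(j+1)^2$. We work on this event and on (7).

Choose $t$ to be the first index with $\operatorname{dist}(a_t,a_Q)\le r$. Choose $i$ such that no value $\pi_t(a_k)$ lies in $\big(\frac{ir}{Q+1},\frac{(i+1)r}{Q+1}\big]$; there are $Q+1$ intervals and only $Q$ values. Write $I=I_{t,i}$ and $H_j=H_{j,t,i}$.

The function $\pi_t$ is 1-Lipschitz, exceeds $r$ at $a_Q$, and is nonpositive at $a_k$ for $k<t$. Therefore:

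- $Q\in I$;
- every query in $I$ is within $4r$ of $a_Q$;
- queries in $I$ are at distance more than $r/(Q+1)$ from all other queries.

The far estimate now gives $H_j\preceq K_j+\tau^2I\preceq K$. Consequently $K^{-1}-(K+H_j)^{-1}\succeq\frac12K^{-1}H_jK^{-1}$, and the logarithm of the likelihood ratio is at least
$$
\tfrac14\alpha^\top H_j\alpha-\tfrac12\operatorname{tr}(K^{-1}H_j).
$$
We conclude that
$$
\alpha^\top H_j\alpha\le2\operatorname{tr}(K^{-1}H_j)+C\log\big(N(j+1)\big). \tag{9}
$$

**Step 3: masking by finer bands.** Let $m_j$ be the number of queries whose distance from $a_Q$ lies in $(r_{j+2},4r_{j-1}]$. Then $\sum_jm_j\le4Q$. We prove the deterministic bound
$$
\operatorname{tr}(K^{-1}H_j)\le C\,(1+m_jw_j/P_j). \tag{10}
$$

Join two queries when their distance is at most $r_{j+2}$, and call the connected components *clusters*. Each cluster has diameter at most $Qr_{j+2}$, and lies either inside $I$ or outside it. By parity, negating a query conjugates all the matrices by the same diagonal sign matrix. So we may assume that inner products within each cluster are positive.

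Call a cluster in $I$ *large* if it contains $a_Q$ or has more than $P_j/(10w_j)$ points, and *small* otherwise. There are at most $1+10m_jw_j/P_j$ large clusters. The small clusters contain at most $m_j$ points in total.

*Claim.* If $g\in\mathbb R^Q$ is constant on each small cluster and zero elsewhere, then $g^\top K^{-1}g\le9\|g\|^2/P_j$.

To prove this, fix a small cluster $\mathcal C$. Call a band $l\ge j+3$ *clean* for $\mathcal C$ if no distance within $\mathcal C$ lies in $(r_{l+2},r_{l-1}]$. Every distance within $\mathcal C$ lies in $[b,Qb]$ for some edge length $b$ of a minimum spanning tree of $\mathcal C$. Each such interval spoils at most four bands. So the clean bands have total variance
$$
V_{\mathcal C}\ge P_j-4|\mathcal C|w_j\ge P_j/2 .
$$

For a clean band $l$, the cluster splits into groups of diameter at most $r_{l+2}$. Each group is at distance more than $r_{l-1}$ from every other query. Define two vectors $\mu_l$ and $\bar\mu_l$, supported on the small clusters for which $l$ is clean. On such a cluster, $\bar\mu_l$ equals $g_{\mathcal C}/V_{\mathcal C}$ everywhere, while $\mu_l$ takes this value at one point of each group and vanishes at the others. Then
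$$
\sum_lv_l\bar\mu_l=g,\qquad \|\mu_l\|\le\|\bar\mu_l\|\le\frac{2\|g\|}{P_j},\qquad \|K_l\mu_l-v_l\bar\mu_l\|\le\varrho Qv_l\|\mu_l\|,
$$
the last by the near and far estimates. Thus $g=\sum_lK_l\mu_l+e$ with $\|e\|\le2\varrho Q\|g\|\le\tau\|g\|$. Since $K\succeq\tau^2I+\sum_lK_l$, the Cauchy–Schwarz inequality gives
$$
g^\top K^{-1}g\le\sum_l\mu_l^\top K_l\mu_l+\frac{\|e\|^2}{\tau^2}\le\frac{8\|g\|^2}{P_j}+\|g\|^2 .
$$
As $P_j\le1$, the claim follows.

Now take an auxiliary vector $G\sim\mathcal N(0,H_j)$, so that $\operatorname{tr}(K^{-1}H_j)=\mathbb E\|K^{-1/2}G\|^2$. Replace $G$ on each cluster by its value at one point of that cluster. This writes
$$
G=G^{\rm large}+G^{\rm small}+G^{\rm err}.
$$
Here $\mathbb E\|G^{\rm small}\|^2\le m_jv_j$, and the near estimate gives $\mathbb E\|G^{\rm err}\|^2\le2Q\varrho\le\tau^2$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $K^{-1/2}\mathbf 1_{\mathcal C}$ with $\mathcal C$ large. Since $H_j\preceq K$, we have $\mathbb E\|\Pi K^{-1/2}G\|^2\le\operatorname{rank}\Pi$. The complementary projection annihilates $K^{-1/2}G^{\rm large}$. By the claim, it contributes at most $18m_jv_j/P_j+2$. This proves (10).

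**Step 4: summation.** We have
$$
Y_Q=(K\alpha)_Q=\tau^2\alpha_Q+\sum_j(K_j\alpha)_Q .
$$
By (7), $\|\alpha\|\le CN/\tau$. So the first term is at most $C$. By the far estimate, replacing each $K_j$ by $H_j$ changes the sum by at most $\varrho\sqrt Q\|\alpha\|\le C$. Moreover $|(H_j\alpha)_Q|\le(v_j\,\alpha^\top H_j\alpha)^{1/2}$. Combining (9), (10) and the Cauchy–Schwarz inequality,
$$
Y_Q\le C+C\sum_j\sqrt{w_j\log(N(j+1))}+C\Big(Q\sum_j\frac{w_j^2}{P_j}\Big)^{1/2}.
$$

Since $\nu\ge1/N$, we have $\log(j+1)\le\log N+\nu(j+1)$. By (8), the first sum is therefore at most $C\sqrt{\log N/\nu}$. Also by (8),
$$
\sum_j\frac{w_j^2}{P_j}\le C\nu+C\nu^2\sum_{j\ge1}\big(1+(\nu j)^{-0.7}\big)e^{-\nu j/2}\le C\nu .
$$
Hence
$$
Y_Q\le C\sqrt{\log N/\nu}+C\sqrt{\nu Q}\le C\sqrt{N/C_3}+C\sqrt{c'N+1}.
$$
This is less than $\sqrt N/4$ when $C_3$ and $N$ are large and $c'$ is small. The events we excluded have total probability at most $0.002$. ∎
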